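\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{A two-sided estimate of the hypercontractive deficit,\\
for correlated pairs and for ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypercontractive inequality of Bonami, Gross and Beckner bounds
$E[f(X)g(Y)]$ by $\|f\|_{1+\eps}\|g\|_{1+\eps}$ when $X,Y$ are
$\eps$-correlated uniform binary strings. For nonnegative $f,g$ and
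$0<\eps<1$ we determine the logarithm of the ratio of the two sides, up to
explicit factors that depend only on $\eps$. It is comparable to a distance
from $f$ and $g$ to a common product function, plus the sum of the fourth
powers of the biases of that function. A consequence is a dimension-free
stability theorem for the logarithmic Sobolev inequality on the cube. We then
consider any number of strings, correlated in each coordinate like the spins
of an Ising ferromagnet with no external field. We find the exact range of
exponents for which the inequality holds and, when the ferromagnet is
connected, prove a similar two-sided estimate. The proofs apply the chain rule,
as in Friedgut's proof of the inequality, to the minimiser of a perturbed
entropy functional.
\end{abstract}

\section{Introduction}

The subject of this paper is the amount that is lost in an application of the
hypercontractive inequality \cite{Bonami,Gross,Beckner}. We work on $\cube$
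with the uniform measure $\mu$. Norms are taken with respect to $\mu$, and
logarithms are natural. For $\eps\in(0,1)$, call $(X,Y)$ an
\emph{$\eps$-correlated pair} if the pairs of bits $(X_i,Y_i)$ are independent,
each bit is uniform, and $E[X_iY_i]=\eps$. In the form for which Friedgut
\cite{F} gave an entropy proof, the inequality says that for $f,g\ge0$
\begin{equation}\label{eq:hc}
E[f(X)g(Y)]\le\|f\|_{1+\eps}\|g\|_{1+\eps}.
\end{equation}
From now on $f,g,f_1,\dots,f_k$ denote nonnegative functions on $\cube$ that
are not identically zero. Thus (\ref{eq:hc}) asserts that the \emph{deficit}
\[
\delta(f,g)=\log\frac{\|f\|_{1+\eps}\|g\|_{1+\eps}}{E[f(X)g(Y)]}
\]
is nonnegative.

In high dimension there are functions far from constant whose deficit is tiny,
such as $f=g=\prod_i(1+x_i/\sqrt n)$. An estimate that is uniform in $n$ has to
account for them. For $m\in[-1,1]^n$ let $\mu_m$ be the product measure whose
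$i$th bit has mean $m_i$, and let $\phi_m(x)=\prod_i(1+m_ix_i)$ be its density.
For $p>1$ put
\[
\Lambda_p(f,m)=\log\frac{\|f\|_p}{E_\mu\big[f\,\phi_m^{1-1/p}\big]}\in[0,\infty].
\]
By H\"older's inequality this vanishes exactly when $f^p$ is a multiple of
$\phi_m$. It is $1-1/p$ times the R\'enyi divergence of order $1/p$ between the
probability measure proportional to $f^p$ and $\mu_m$. Our first result is the
following.

\begin{theorem}\label{thm:two}
Let $\eps\in(0,1)$ and $p=1+\eps$, and define
\[
R(f,g)=\min_{m\in[-1,1]^n}\Big\{\Lambda_p(f,m)+\Lambda_p(g,m)
+\eps\sum_{i=1}^n m_i^4\Big\}.
\]
Then for every $n$ and all nonzero $f,g:\cube\to[0,\infty)$,
\begin{equation}\label{eq:main}
\frac{1-\eps}{60}\,R(f,g)\ \le\ \delta(f,g)\ \le\ \frac{28}{1-\eps}\,R(f,g).
\end{equation}
As $\eps\to1$, both factors have the best possible order among factors that do
not depend on $n$.
\end{theorem}

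An $\eps$-correlated pair of bits is the Ising model on a single edge, and our
second result replaces the edge by an arbitrary graph. Consider a probability
measure on $\{-1,1\}^V$, with $V$ finite, that is proportional to
$\exp(\sum_{\{j,l\}}J_{jl}\sigma_j\sigma_l)$, where $0\le J_{jl}<\infty$. We
call the joint law $\nu$ of any $k$ distinct spins $\sigma_1,\dots,\sigma_k$ of
such a model \emph{ferromagnetic}. It has full support, so its covariance
matrix $C_{jl}=E_\nu[\sigma_j\sigma_l]$ is positive definite. We call $\nu$
\emph{connected} if all entries of $C$ are positive.

\begin{theorem}\label{thm:many}
Let $\nu$ be ferromagnetic and let $p_1,\dots,p_k\in[1,\infty)$. Let
$X^1,\dots,X^k\in\cube$ be random strings such that the vectors
$(X^1_i,\dots,X^k_i)$, $1\le i\le n$, are independent with law $\nu$.
\begin{enumerate}
\item[(a)] The deficit
\begin{equation}\label{eq:deficit}
\delta=\log\frac{\prod_j\|f_j\|_{p_j}}{E\prod_jf_j(X^j)}
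\end{equation}
is nonnegative for all nonzero $f_1,\dots,f_k\ge0$ if and only if
$\diag(p_j)-C$ is positive semidefinite.
\item[(b)] Suppose that this condition holds, that $k\ge2$ and that $\nu$ is
connected. The kernel of $C^{-1}-\diag(1/p_j)$ is $\mathbb{R}w$, where either
$w=0$, or $w$ has positive entries and $\max_jw_j=1$. Put
\[
R=\min_{m\in[-1,1]^n}\Big\{\sum_{j=1}^k\Lambda_{p_j}(f_j,w_jm)
+\sum_{i=1}^nm_i^4\Big\}.
\]
There is a constant $K$, depending only on $\nu$ and the $p_j$, such that
$R/K\le\delta\le KR$ for every $n$ and all nonzero $f_1,\dots,f_k\ge0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item The deficit is not assumed to be small. Theorem \ref{thm:two} describes
the pairs for which (\ref{eq:hc}) is tight up to a factor $1+o(1)$, and also
those for which it is tight up to a constant factor, or up to $e^{o(n)}$.

\item For nonempty $\X,\Y\subseteq\cube$, H\"older's inequality gives
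$\Lambda_p(\mathbf 1_\X,m)\ge-\frac\eps p\log\mu_m(\X)$. So the Boolean case of
(\ref{eq:hc}) improves to
\[
\frac{\Pr[X\in\X,\,Y\in\Y]}{(\mu(\X)\mu(\Y))^{1/(1+\eps)}}\le
\max_m\Big(\mu_m(\X)\,\mu_m(\Y)\,e^{-\sum_im_i^4}\Big)^{\eps(1-\eps)/120}.
\]

\item Taking $f=g$ and letting $\eps\to1$ gives a remainder term in the
logarithmic Sobolev inequality, with an absolute constant. See Corollary
\ref{cor:lsi}.

\item For an $\eps$-correlated pair the condition in Theorem \ref{thm:many} is
$(p_1-1)(p_2-1)\ge\eps^2$, so part (b) covers all finite exponents in the
classical two-function inequality. For general $k$, the best common exponent is
the largest eigenvalue of $C$.

\item Some hypothesis on $\nu$ is needed. Four uniform bits conditioned to have
product $1$ are uncorrelated, but $E\prod_j(1+\sigma_j)=2$, so the exponents
$p_j=1$ are not admissible.
\end{itemize}

Friedgut's argument exposes the coordinates in order and discards two
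nonnegative quantities at each step. One is the slack in an inequality for a
single pair of bits. The other is the information that the past of one string
carries about the next bit of the other. We keep both. When they are small, the
prediction of $X_i$ from the earlier bits of $X$ is close to the prediction of
$Y_i$ from the earlier bits of $Y$. We would like to conclude that both
predictions are nearly constant, which says that $X$ and $Y$ have nearly the
same product law. This calls for a Poincar\'e inequality, which a general joint
law need not satisfy. We therefore run the argument on the minimiser of a
perturbed functional, for which the Poincar\'e inequality is just the second
order condition at a minimum.

Several refinements of (\ref{eq:hc}) are known. Those of Polyanskiy and
Samorodnitsky \cite{PS}, Kirshner and Samorodnitsky \cite{KS} and Yu \cite{Yu}
gain a factor exponential in $n$ for exponentially small sets, or similarly
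concentrated functions, and the last two papers find optimal rates. These gains
disappear when the measures of the sets are fixed and $n$ grows. Recent work in
other directions treats biased bits \cite{CFHQW} and complex $\eps$ \cite{HI}.
The closest predecessor of Theorem \ref{thm:two} that we know in the literature
is the dimension-free stability theorem of Dolbeault, Esteban, Figalli, Frank
and Loss \cite{DEFFL} for the Gaussian logarithmic Sobolev inequality, which
they deduce from the Sobolev inequality. Corollary \ref{cor:lsi} is its
counterpart on the cube, where the quartic term is a new feature. For other
Gaussian stability results see \cite{ELS,BNT,BK}. The criterion in Theorem
\ref{thm:many}(a) is the one proved for Gaussian vectors by Chen, Dafnis and
Paouris \cite{CDP}.

The proofs use a number of existing ideas besides that of \cite{F}. The passage
between norms and entropies is due to Ahlswede and G\'acs \cite{AG}, Carlen and
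Cordero-Erausquin \cite{CCE} and Nair \cite{Nair}, and the link between
hypercontractivity and maximal correlation that underlies Lemma \ref{lem:min}
is also in \cite{AG}. Replacing a near-extremiser by an exact minimiser of a
penalised problem is the strategy of Cicalese and Leonardi \cite{CL} and, for
entropy, of Gowers, Green, Manners and Tao \cite{GGMT}. Theorem
\ref{thm:many}(a) combines the correlation inequality of Ding, Song and Sun
\cite{DSS} with the principle that covariance bounds in all external fields
imply entropy inequalities \cite{AJKPV,CE}. Bauerschmidt and Dagallier
\cite{BD} used \cite{DSS} in a related way.

Theorem \ref{thm:two} is proved from first principles. Theorem \ref{thm:many}
relies on three published correlation inequalities, stated in Section
\ref{sec:general}, and its constant $K$ is not explicit. Since our estimates
lose constant factors, they do not recover the exact rates of \cite{KS,Yu}.

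\section{Main Theorems}

\subsection{Reduction to a single coordinate}

We write $D(P\|Q)$ for relative entropy. We use its chain rule, and the Gibbs
principle: for a probability measure $Q$ and a function $\varphi\ge0$ on a
finite set,
\[
-\log E_Q[\varphi]=\min_P\{D(P\|Q)-E_P[\log\varphi]\}.
\]
Let $d(a\|b)$ be the relative entropy between $\pm1$ bits with means $a$ and
$b$, and let $I(a)=d(a\|0)=\sum_{r\ge1}\frac{a^{2r}}{2r(2r-1)}$. Then
$I'=\artanh$, the function $I(a)-a^2/2$ is convex, and
\begin{equation}\label{eq:basic}
\frac{(a-b)^2}2\le d(a\|b)\le\frac{(a-b)^2}{1-b^2},\qquad
\frac{a^2}2\le I(a)\le\frac{a^2}2+\frac{a^4}5 .
\end{equation}
The bounds on $d$ are Pinsker's inequality and the $\chi^2$ bound (for
$|b|<1$). The last bound holds because $I(1)-\frac12=\log2-\frac12<\frac15$.

In this subsection $\nu$ is any law on $\{-1,1\}^k$ with full support and
uniform marginals, $p_j\ge1$, and $\delta$ is given by (\ref{eq:deficit}). Let
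$F_j$ be the probability measure proportional to $f_j^{p_j}$. For an arbitrary
law $\pi$ of $(X^1,\dots,X^k)$, with marginals $\pi_1,\dots,\pi_k$ on $\cube$,
define
\[
\Delta(\pi)=D(\pi\|\nu^{\otimes n})-\sum_j\frac{D(\pi_j\|\mu)}{p_j},\qquad
\tau_\theta(\pi)=\Delta(\pi)+\theta\sum_j\frac{D(\pi_j\|F_j)}{p_j}.
\]
We have $D(P\|F_j)=D(P\|\mu)-p_jE_P\log(f_j/\|f_j\|_{p_j})$. Hence the Gibbs
principle gives
\begin{equation}\label{eq:var1}
\delta=\min_\pi\tau_1(\pi)
\end{equation}
and, when $p_j>1$,
\begin{equation}\label{eq:var2}
p_j\Lambda_{p_j}(f_j,m)=\min_P\{D(P\|F_j)+(p_j-1)D(P\|\mu_m)\}.
\end{equation}

The function that governs one coordinate is defined, for $a\in[-1,1]^k$, by
\[
\Psi(a)=\Gamma(a)-\sum_j\frac{I(a_j)}{p_j},\qquad\text{where}\quad
\Gamma(a)=\min\{D(\lambda\|\nu):E_\lambda[\sigma]=a\}.
\]
Note that $\Psi(0)=0$. The function $\Gamma$ is continuous on the closed cube,
since a small change in the means can be achieved by a small change in
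$\lambda$. For $a\in(-1,1)^k$ we use the standard facts about exponential
families. The minimiser is the unique law $\nu_h\propto e^{h\cdot\sigma}\nu$
with mean $a$, and $\Gamma$ is the Legendre transform of
$\log E_\nu e^{h\cdot\sigma}$. Its gradient at $a$ is $h$, and its Hessian is
the inverse of the covariance matrix of $\nu_h$.

Let $Z_i=(X_i^1,\dots,X_i^k)$, and let the subscript $<i$ denote the first
$i-1$ coordinates. Given $\pi$, there are two natural predictions of the bit
$X^j_i$:
\[
a_{ij}=E_\pi[X^j_i\mid Z_{<i}],\qquad u_{ij}=E_\pi[X^j_i\mid X^j_{<i}].
\]
We collect them in vectors $a_i,u_i\in[-1,1]^k$. By the chain rule,
\begin{equation}\label{eq:chain}
D(\pi_j\|\mu_m)=\sum_iE_\pi\,d(u_{ij}\|m_i).
\end{equation}

\begin{lemma}\label{lem:chain}
(i) Every $\pi$ satisfies
\[
\Delta(\pi)\ge\sum_iE_\pi\Big[\Psi(a_i)+\sum_j\frac{(a_{ij}-u_{ij})^2}{2p_j}\Big].
\]
(ii) Any laws $P_1,\dots,P_k$ on $\cube$ have a coupling $\pi$ with
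$\Delta(\pi)=\sum_iE_\pi\Psi(u_i)$.
\end{lemma}

\begin{proof}
The conditional law of $Z_i$ given $Z_{<i}$ has mean $a_i$, so the chain rule
gives $D(\pi\|\nu^{\otimes n})\ge\sum_iE\,\Gamma(a_i)$. Using (\ref{eq:chain})
with $m=0$ we get
\begin{equation}\label{eq:step}
\Delta(\pi)\ge\sum_iE\Big[\Psi(a_i)+\sum_j\frac{I(a_{ij})-I(u_{ij})}{p_j}\Big].
\end{equation}
Now $u_{ij}=E[a_{ij}\mid X^j_{<i}]$. Jensen's inequality for $I(a)-a^2/2$ shows
that $E[I(a_{ij})-I(u_{ij})]\ge\frac12E[a_{ij}^2-u_{ij}^2]
=\frac12E(a_{ij}-u_{ij})^2$, which proves (i).

For (ii), generate $Z_1,\dots,Z_n$ in order. Given $Z_{<i}$, let $u_{ij}$ be
the conditional mean of the $i$th bit under $P_j$, given the prefix $X^j_{<i}$,
and draw $Z_i$ from a law that attains $\Gamma(u_i)$. The conditional law of
$X^j_i$ given $Z_{<i}$ then depends only on $X^j_{<i}$ and is the one prescribed
by $P_j$. So $X^j$ has law $P_j$, we have $a_i=u_i$, and (\ref{eq:step}) is an
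equality.
\end{proof}

The next lemma supplies the law to which part (i) will be applied.

\begin{lemma}\label{lem:min}
For every $\theta\in(0,1)$ there is a law $\pi$ with
$\tau_\theta(\pi)\le\delta$ such that, for every real function $\xi$ of
$(X^1,\dots,X^k)$ and all $t_1,\dots,t_k:\cube\to\mathbb{R}$,
\begin{equation}\label{eq:poincare}
\Big(\sum_j\frac1{p_j}-\frac1{1-\theta}\Big)\Var_\pi(\xi)\le
\sum_j\frac1{p_j}E_\pi\big(\xi-t_j(X^j)\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The functional $\tau_\theta$ is continuous on the simplex of laws carried by the
product of the supports of the $f_j$, and is infinite elsewhere. Let $\pi$
minimise it. Since $\tau_\theta\le\tau_1$, (\ref{eq:var1}) gives
$\tau_\theta(\pi)\le\delta$.

Up to a linear function of $\pi$, the functional equals
$-H(\pi)+(1-\theta)\sum_jH(\pi_j)/p_j$, where $H$ is Shannon entropy.
Subtracting a constant from $\xi$ and from all the $t_j$, we may assume that
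$E_\pi\xi=0$. For small $|\eta|$ the measure $(1+\eta\xi)\pi$ is then a law with
the same support as $\pi$, and its marginals are
$(1+\eta E_\pi[\xi\mid X^j])\pi_j$. The second derivative of $\tau_\theta$
along this line is nonnegative at $\eta=0$, that is,
\[
\Var_\pi(\xi)-(1-\theta)\sum_j\frac1{p_j}\Var_\pi\big(E_\pi[\xi\mid X^j]\big)\ge0 .
\]
Conditional expectation is an orthogonal projection, so
\[
\Var_\pi\big(E_\pi[\xi\mid X^j]\big)\ge\Var_\pi(\xi)-E_\pi\big(\xi-t_j(X^j)\big)^2 .
\]
Substituting this gives (\ref{eq:poincare}).
\end{proof}

\subsection{The two-function case}

\begin{proof}[Proof of the inequalities (\ref{eq:main})]
Here $k=2$, $\nu(\sigma)=(1+\eps\sigma_1\sigma_2)/4$ and $p_1=p_2=p=1+\eps$.
The one-coordinate inequality in \cite{F} amounts to $\Psi\ge0$. We need the
size of $\Psi$.

\begin{claim}\label{clm:two}
For $a,b\in[-1,1]$ and $s=(a+b)/2$,
\[
\frac\eps4(a-b)^2+\frac{\eps(1-\eps)}{24}s^4\ \le\ p\Psi(a,b)\ \le\
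\frac{3\eps}{1-\eps}(a-b)^2+\eps(a^4+b^4).
\]
\end{claim}

We first deduce (\ref{eq:main}), and prove the claim afterwards.

\medskip\noindent\emph{The lower bound.} Let $\theta=(1-\eps)/60$ and take $\pi$
from Lemma \ref{lem:min}. All expectations are under $\pi$. Fix $i$, write
$(a,b)$ for the vector $a_i$ and $(u,v)$ for $u_i$, let $s=(a+b)/2$, and put
\[
M_i=E\big[(a-b)^2+2(a-u)^2+2(b-v)^2\big],\qquad N_i=E[s^4].
\]
Lemma \ref{lem:chain}(i) and the claim give
\begin{equation}\label{eq:budget}
p\Delta(\pi)\ge\sum_i\Big(\frac\eps4M_i+\frac{\eps(1-\eps)}{24}N_i\Big).
\end{equation}
Since $(s-u)^2\le\frac12(a-b)^2+2(a-u)^2$, and similarly for $v$, we have
$E[(s-u)^2+(s-v)^2]\le M_i$. Here $u$ is a function of the first string and $v$
of the second. Also
$2-\frac p{1-\theta}=\frac{1-\eps-2\theta}{1-\theta}\ge\frac{1-\eps}2$. Thus
(\ref{eq:poincare}) with $\xi=s$ gives $\Var(s)\le2M_i/(1-\eps)$. Setting
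$h=E[s]$, we obtain
\[
\tfrac12E\big[(u-h)^2+(v-h)^2\big]\le M_i+2\Var(s)\le\frac{5M_i}{1-\eps}.
\]
Next, $a^4+b^4=2s^4+3s^2(a-b)^2+\frac18(a-b)^4\le2s^4+4(a-b)^2$. By Jensen's
inequality,
\[
\tfrac15E[u^4+v^4]\le\tfrac15E[a^4+b^4]\le\tfrac25N_i+M_i .
\]
Choose $m_i=\tanh h$. Then $m_i^4\le h^4\le N_i$, and by (\ref{eq:basic}) and
$\log\cosh h\le h^2/2$,
\[
d(u\|m_i)=I(u)-hu+\log\cosh h\le\tfrac12(u-h)^2+\tfrac15u^4 .
\]
The same holds for $v$. Altogether
\[
E\big[d(u\|m_i)+d(v\|m_i)\big]+pm_i^4\le\frac{6M_i}{1-\eps}+\frac{12}5N_i .
\]
After multiplication by $\theta\eps$ the right side becomes
$\frac\eps{10}M_i+\frac{\eps(1-\eps)}{25}N_i$, which is at most the $i$th term of
(\ref{eq:budget}). We sum over $i$, and use (\ref{eq:chain}) and then
(\ref{eq:var2}):
\begin{align*}
p\delta\ge p\tau_\theta(\pi)
&\ge\theta\Big(\sum_{j=1}^2\big[D(\pi_j\|F_j)+\eps D(\pi_j\|\mu_m)\big]
+p\eps\sum_im_i^4\Big)\\
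&\ge\theta pR(f,g).
\end{align*}

\noindent\emph{The upper bound.} Let $m$ attain $R(f,g)$, let $P_1,P_2$ attain
the minima in (\ref{eq:var2}), and couple them by Lemma \ref{lem:chain}(ii). For
$u,v\in[-1,1]$ we have $(u-v)^2\le2(u-m_i)^2+2(v-m_i)^2$ and
\begin{equation}\label{eq:fourth}
u^4\le2m_i^4+2(u^2-m_i^2)^2\le2m_i^4+8(u-m_i)^2 .
\end{equation}
So the claim and Pinsker's inequality give
\[
p\Psi(u,v)\le\frac{28\eps}{1-\eps}\big[d(u\|m_i)+d(v\|m_i)\big]+4\eps m_i^4 .
\]
By (\ref{eq:var1}) and (\ref{eq:chain}),
\[
p\delta\le\sum_{j=1}^2\Big[D(P_j\|F_j)+\frac{28\eps}{1-\eps}D(P_j\|\mu_m)\Big]
+4\eps\sum_im_i^4\le\frac{28p}{1-\eps}R(f,g).
\]
This proves (\ref{eq:main}), given the claim.
\end{proof}

\begin{proof}[Proof of Claim \ref{clm:two}]
By continuity assume $|a|,|b|<1$. The law attaining $\Gamma(a,b)$ can be written
as $\nu(\sigma)(1+\alpha\sigma_1)(1+\beta\sigma_2)/(1+z)$, where
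$|\alpha|,|\beta|<1$ and $z=\eps\alpha\beta$. In these parameters
\begin{equation}\label{eq:ab}
a=\frac{\alpha+\eps\beta}{1+z},\qquad b=\frac{\beta+\eps\alpha}{1+z},\qquad
\nabla\Gamma(a,b)=(\artanh\alpha,\artanh\beta).
\end{equation}
The variances $A=1-a^2$, $B=1-b^2$ and the covariance $c$ of this law are
\[
A=\frac{(1-\alpha^2)(1-\eps^2\beta^2)}{(1+z)^2},\quad
B=\frac{(1-\beta^2)(1-\eps^2\alpha^2)}{(1+z)^2},\quad
c=\frac{\eps(1-\alpha^2)(1-\beta^2)}{(1+z)^2}.
\]
In particular $0<c\le\eps\min(A,B)$.

\medskip\noindent\emph{The lower bound.} We show that
$p\Psi(a,b)-\frac\eps4(a-b)^2$ is convex. By symmetry it suffices to check the
Hessian at a point with $A\le B$. Put $r=c/\sqrt{AB}$ and $t=\sqrt{A/B}$, so that
$r/\eps\le t\le1$. The second derivative of $p\Psi$ in the direction
$(\sqrt A\,x,\sqrt B\,y)$ is
\[
W=p\,\frac{x^2-2rxy+y^2}{1-r^2}-x^2-y^2
=\frac{\eps-r}{1+r}(x^2+y^2)+\frac{pr}{1-r^2}(x-y)^2 .
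\]
That of $\frac\eps4(a-b)^2$ is $\frac\eps2B(tx-y)^2$, so it is enough to show
$W\ge\frac\eps2(tx-y)^2$. The right side is convex in $t$, and we check the two
endpoints. At $t=1$,
\[
W\ge\frac{(\eps-r)+pr}{2(1+r)}(x-y)^2=\frac\eps2(x-y)^2 .
\]
At $t=r/\eps$, write $tx-y=t(x-y)+(1-t)(-y)$ to get
\[
\frac\eps2(tx-y)^2\le\frac r2(x-y)^2+\frac{\eps-r}2y^2\le W .
\]
This proves convexity. Averaging over $(a,b)$ and $(b,a)$ now gives
$p\Psi(a,b)\ge\frac\eps4(a-b)^2+p\Psi(s,s)$.

As $\Psi$ is even, we may take $s\ge0$. At the point $(s,s)$, (\ref{eq:ab})
gives $\alpha=\beta\ge s/p$ and $\artanh s=\artanh\alpha+\artanh(\eps\alpha)$.
Comparing power series,
\[
\frac{d}{ds}\,p\Psi(s,s)=2\big(\eps\artanh\alpha-\artanh(\eps\alpha)\big)
\ge\frac23\eps(1-\eps^2)\alpha^3\ge\frac{\eps(1-\eps)}6s^3 .
\]
Integrating from $0$ completes the lower bound.

\medskip\noindent\emph{The upper bound.} From the form of the optimal law,
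\[
\Gamma(a,b)=I(a)-d(a\|\alpha)+I(b)-d(b\|\beta)-\log(1+z).
\]
Apply (\ref{eq:basic}), together with the quadratic inequality
\[
a\alpha+b\beta-\frac{\alpha^2+2\eps\alpha\beta+\beta^2}2\le
\frac{a^2-2\eps ab+b^2}{2(1-\eps^2)}
=\frac{a^2+b^2}{2p}+\frac{\eps(a-b)^2}{2(1-\eps^2)} .
\]
The result is
\[
p\Psi(a,b)\le\frac{\eps(a-b)^2}{2(1-\eps)}+\frac\eps5(a^4+b^4)+T,
\qquad T=p\big(z-\log(1+z)\big).
\]
There are three cases.

If $z\ge0$, then $z\le\frac\eps4(\alpha+\beta)^2=\eps s^2(1+z)^2/p^2\le\eps s^2$.
Hence $T\le z^2\le\frac\eps2(a^4+b^4)$, which suffices.

If $z<0$ and $\eps\le2/3$, use
$|z|\le\frac\eps4(\alpha-\beta)^2=\frac{\eps(1+z)^2(a-b)^2}{4(1-\eps)^2}$ and
$|z|(1+z)\le\frac14$. They give
\[
T\le\frac{z^2}{1+z}\le\frac{\eps(a-b)^2}{16(1-\eps)^2}
\le\frac{3\eps(a-b)^2}{16(1-\eps)},
\]
which again suffices.

If $z<0$ and $\eps>2/3$, we bound $\Gamma$ by a trial law instead. Exchanging
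$a,b$ and changing both signs if necessary, assume $a\ge|b|$. By (\ref{eq:ab}),
$\alpha\ge|\beta|$, so $\beta<0$ and $b<\eps a$. Let
$\gamma=(\eps a-b)/(1+\eps a)\in(0,1)$. Take $\sigma_1$ with mean $a$, and
$\sigma_2$ with conditional mean $(1-\gamma)\eps\sigma_1-\gamma$, so that
$\sigma_2$ has mean $b$. By the chain rule, the $\chi^2$ bound, and
$E(1+\eps\sigma_1)^2\le p(1+\eps a)$,
\[
\Gamma(a,b)\le I(a)+\frac{\gamma^2E(1+\eps\sigma_1)^2}{1-\eps^2}
\le I(a)+\frac{(a-b)^2}{1-\eps}.
\]
Therefore
\[
p\Psi(a,b)\le\frac{\eps a^2-b^2}2+\frac\eps5a^4+\frac{p(a-b)^2}{1-\eps}.
\]
The bound follows, because
$(1-\eps)(\eps a^2-b^2)=\eps(a-b)^2-(\eps a-b)^2$ and $p\le\frac52\eps$.
\end{proof}

Before turning to optimality we record the limit $\eps\to1$. Write
$f=\sum_S\hat f(S)\prod_{i\in S}x_i$ for the Fourier expansion. The logarithmic
Sobolev inequality \cite{Gross} says that the left side below is nonnegative.

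\begin{corollary}\label{cor:lsi}
If $f:\cube\to[0,\infty)$ and $\|f\|_2=1$, then
\[
\sum_S|S|\hat f(S)^2-\frac12E_\mu[f^2\log f^2]\ \ge\
\frac1{60}\min_{m\in[-1,1]^n}\Big\{\big\|f-\sqrt{\phi_m}\big\|_2^2+\sum_im_i^4\Big\}.
\]
\end{corollary}

\begin{proof}
We have $E[f(X)f(Y)]=\sum_S\eps^{|S|}\hat f(S)^2$, and the derivative of
$\log\|f\|_p$ at $p=2$ is $\frac14E_\mu[f^2\log f^2]$. So the left side is the
limit of $\delta(f,f)/(1-\eps)$ as $\eps\to1$. The quantity $e^{-R(f,f)}$ is the
maximum over $m$ of a jointly continuous function of $(\eps,m)$. Hence $R(f,f)$
tends to $\min_m\{-2\log E_\mu[f\sqrt{\phi_m}]+\sum_im_i^4\}$. Now apply
(\ref{eq:main}) and $-2\log x\ge2-2x$.
\end{proof}

\begin{proof}[Proof of the optimality statement in Theorem \ref{thm:two}]
Take $n=1$ and $f=\sqrt{1+tx}$ with $t>0$ small. The left side in Corollary
\ref{cor:lsi} is
\[
\frac{1-\sqrt{1-t^2}}2-\frac{I(t)}2=\frac{t^4}{48}+O(t^6).
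\]
The minimum on the right is at least
$\min_m\{\frac18(t-m)^2+m^4\}=(1-o(1))t^4$. By the proof of the corollary, any
valid bound $\delta\ge c(\eps)R$ must therefore have
$\limsup_{\eps\to1}c(\eps)/(1-\eps)\le1/48$.

For the other factor, let $f$ and $g$ be the indicators of
$\{\sum_ix_i\ge\sqrt n\}$ and $\{\sum_ix_i\le-\sqrt n\}$, with $n$ large in terms
of $\eps$. By the central limit theorem both sets have measure at least
$e^{-2}$, and
\[
E[f(X)g(Y)]\le\Pr\Big[\sum_i(X_i-Y_i)\ge2\sqrt n\Big]\le e^{-1/(1-\eps)} .
\]
So $\delta(f,g)\ge\frac1{1-\eps}-4$, while the choice $m=0$ gives $R(f,g)\le2$.
\end{proof}

\subsection{The general (ferromagnetic) case}\label{sec:general}

The explicit formulas behind Claim \ref{clm:two} are no longer available, and
three correlation inequalities take their place. For a model on $\{-1,1\}^V$ as
in the introduction and $h\in\mathbb{R}^V$, let $\langle\cdot\rangle_h$ denote
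expectation after tilting by $e^{h\cdot\sigma}$.
\begin{itemize}
\item (Fortuin, Kasteleyn, Ginibre \cite{FKG}.) For every $h$, any two spins
have nonnegative covariance under $\langle\cdot\rangle_h$.
\item (Griffiths, Hurst, Sherman \cite{GHS}.) If $h\ge0$, then any three spins,
not necessarily distinct, have nonpositive joint cumulant under
$\langle\cdot\rangle_h$.
\item (Ding, Song, Sun \cite[Theorem 1.1]{DSS}.) For every $h\in\mathbb{R}^V$,
every $h'\in[0,\infty)^V$ and every $j\in V$,
\[
\langle\sigma_j\rangle_{h+h'}-\langle\sigma_j\rangle_{h-h'}\le
\langle\sigma_j\rangle_{h'}-\langle\sigma_j\rangle_{-h'} .
\]
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:many}(a)]
For $y\in\mathbb{R}^k$ and $f_j(x)=1+ty_jx_1$, expansion in $t$ gives
$\delta=\frac{t^2}2(\sum_jp_jy_j^2-y^TCy)+O(t^3)$. So the condition is
necessary.

Conversely, assume the condition. Let $a\in(-1,1)^k$, let $\nu_h$ have mean $a$,
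and let $\Sigma$ be its covariance matrix. Extend $h$ by zero to $V$. For
$j\ne l$, apply the Ding--Song--Sun inequality with $h'$ supported at $l$ and
tending to infinity. This gives
\[
E_{\nu_h}[\sigma_j\mid\sigma_l=1]-E_{\nu_h}[\sigma_j\mid\sigma_l=-1]\le2C_{jl}.
\]
The left side equals $2\Sigma_{jl}/\Sigma_{ll}$. Exchanging $j$ and $l$, and
using the FKG inequality, we get
$0\le\Sigma_{jl}\le C_{jl}\sqrt{\Sigma_{jj}\Sigma_{ll}}$. This also holds for
$j=l$. Hence for every $y\in\mathbb{R}^k$
\[
y^T\Sigma y\le\sum_{j,l}C_{jl}\,|y_j|\sqrt{\Sigma_{jj}}\,|y_l|\sqrt{\Sigma_{ll}}
\le\sum_jp_j\Sigma_{jj}y_j^2 .
\]
Since $I''(a_j)=1/\Sigma_{jj}$, the Hessian of $\Psi$ is
$\Sigma^{-1}-\diag(p_j\Sigma_{jj})^{-1}$. Inversion reverses the order of
positive definite matrices, so this Hessian is positive semidefinite. Thus
$\Psi$ is convex. It is also even and vanishes at $0$, so $\Psi\ge0$. Lemma
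\ref{lem:chain}(i) gives $\Delta\ge0$, and (\ref{eq:var1}) gives $\delta\ge0$.
\end{proof}

For the rest of the paper assume the hypotheses of part (b). The constants
implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\nu$ and the
$p_j$. All $p_j$ exceed $1$, because $(p_j-1)(p_l-1)\ge C_{jl}^2>0$ for
$j\neq l$.

The matrix $G=(C_{jl}/\sqrt{p_jp_l})$ has positive entries, and its eigenvalues
lie in $(0,1]$. A vector $w$ is in the kernel of $C^{-1}-\diag(1/p_j)$ exactly
when $(w_j/\sqrt{p_j})_j$ is fixed by $G$. The Perron--Frobenius theorem
therefore gives the stated description of the kernel. If $w\ne0$, then $1$ is one
of the $k\ge2$ positive eigenvalues of $G$, and so
\begin{equation}\label{eq:trace}
\sum_j\frac1{p_j}=\operatorname{tr}G>1 .
\end{equation}

\begin{claim}\label{clm:many}
For $a\in[-1,1]^k$ we have $\Psi(a)\asymp\dist(a,\mathbb{R}w)^2+|a|^4$.
\end{claim}

\begin{proof}
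It is enough to prove this in a small ball about the origin. Indeed, $\Psi$ is
convex and vanishes at $0$, so outside the ball it is then bounded below by a
positive constant. The same is true of the right side, and both sides are
bounded above.

Let $\kappa(h)$ be the fourth cumulant of $h\cdot\sigma$ under $\nu$. Since $\nu$
is invariant under $\sigma\mapsto-\sigma$, we have
$\log E_\nu e^{h\cdot\sigma}=\frac12h^TCh+\frac1{24}\kappa(h)+O(|h|^6)$. The
Legendre transform is attained at $h=C^{-1}a+O(|a|^3)$, which gives
$\Psi(a)=Q_2(a)+Q_4(a)+O(|a|^6)$ with
\[
Q_2(a)=\frac12a^T\big(C^{-1}-\diag(1/p_j)\big)a,\qquad
Q_4(a)=-\frac{\kappa(C^{-1}a)}{24}-\sum_j\frac{a_j^4}{12p_j}.
\]
The form $Q_2$ is positive semidefinite with kernel $\mathbb{R}w$. If $w=0$
there is nothing more to prove.

Suppose $w\ne0$. We show that $Q_4(w)>0$. Put $y=C^{-1}w$, so that
$y_j=w_j/p_j>0$, and let $S=y\cdot\sigma$. By the sign symmetry, the first three
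moments of $S$ conditioned on $\sigma_j=1$ are $w_j$, $E[S^2]$ and
$E[\sigma_jS^3]$. Its conditional third cumulant is therefore
\[
\gamma_j=E[\sigma_jS^3]-3w_jE[S^2]+2w_j^3 .
\]
Since $\sum_jy_jw_j=E[S^2]$, it follows that
\[
\sum_jy_j\gamma_j=\kappa(y)+2\sum_j\frac{w_j^4}{p_j}=-24\,Q_4(w).
\]
Conditioned on $\sigma_j=1$, the other spins form a ferromagnet with a
nonnegative field. Expand $\gamma_j$ by trilinearity. The terms that involve
$\sigma_j$ vanish, and the others are nonpositive by the GHS inequality. For
$l\ne j$, the term in which all three spins are $\sigma_l$ equals
$-2y_l^3C_{jl}(1-C_{jl}^2)$, which is negative because $0<C_{jl}<1$. So every
$\gamma_j$ is negative, and $Q_4(w)>0$.

Now write $a=tw+b$ with $b\perp w$. Then
\[
\Psi(a)=Q_2(b)+t^4Q_4(w)+O\big(|b||a|^3+|a|^6\big).
\]
The sum of the first two terms is $\asymp|b|^2+t^4\asymp|b|^2+|a|^4$. The error
is $O(|a|)\cdot(|b|^2+|a|^4)$, so it can be absorbed when $|a|$ is small.
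\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}(b)]
We begin with the lower bound. If $w\neq0$, use (\ref{eq:trace}) to fix
$\theta\in(0,1)$ with $\sum_j1/p_j>1/(1-\theta)$. If $w=0$, let $\theta=1/2$.
Take $\pi$ from Lemma \ref{lem:min} and put
\[
e_i=E_\pi\big[\dist(a_i,\mathbb{R}w)^2+|a_i|^4+|a_i-u_i|^2\big].
\]
By Lemma \ref{lem:chain}(i) and Claim \ref{clm:many},
$\sum_ie_i\lesssim\Delta(\pi)$. We will find numbers $m_i$ with
$|m_i|\le\tanh1$ and
\begin{equation}\label{eq:goal}
E|u_i-m_iw|^2+m_i^4\lesssim e_i .
\end{equation}
If $w=0$, take $m_i=0$. Otherwise assume that $w_1=1$, and let $s=a_{i1}$. The
linear map that subtracts from a vector its first coordinate times $w$ vanishes
on $\mathbb{R}w$. So $|a_i-sw|\lesssim\dist(a_i,\mathbb{R}w)$, and
$E|u_i-sw|^2\lesssim e_i$. Applying (\ref{eq:poincare}) with $\xi=s$ and
$t_j(X^j)=u_{ij}/w_j$ gives $\Var(s)\lesssim e_i$. Put $h=E[s]$ and
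$m_i=\tanh h$. Both $m_i^4$ and $(m_i-h)^2$ are at most $h^4\le e_i$, and
(\ref{eq:goal}) follows.

Since $|w_jm_i|\le\tanh1$, the $\chi^2$ bound in (\ref{eq:basic}), together with
(\ref{eq:chain}) and (\ref{eq:goal}), gives
\[
\sum_jD(\pi_j\|\mu_{w_jm})+\sum_im_i^4\lesssim\Delta(\pi).
\]
By (\ref{eq:var2}) we conclude that
$R\lesssim\Delta(\pi)+\sum_jD(\pi_j\|F_j)\lesssim\tau_\theta(\pi)\le\delta$.

For the upper bound, let $m$ attain $R$, let $P_j$ attain the minimum in
(\ref{eq:var2}) for $\Lambda_{p_j}(f_j,w_jm)$, and let $\pi$ be the coupling from
Lemma \ref{lem:chain}(ii). Use Claim \ref{clm:many}, then (\ref{eq:fourth}) with
$w_jm_i$ in place of $m_i$, and then Pinsker's inequality:
\[
\Psi(u_i)\lesssim|u_i-m_iw|^2+m_i^4\lesssim\sum_jd(u_{ij}\|w_jm_i)+m_i^4 .
\]
Now (\ref{eq:var1}) and (\ref{eq:chain}) give
\[
\delta\le\tau_1(\pi)\lesssim
\sum_j\big[D(P_j\|F_j)+D(P_j\|\mu_{w_jm})\big]+\sum_im_i^4\lesssim R,
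\]
where the last step uses $p_j>1$.
\end{proof}

\end{document}
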